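# Deep Network Representation: Reproducing Generic ReLU Networks Exactly with a Fixed Number of Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Yang, and Zhang showed that networks of a fixed size, activated by their elementary universal activation function (EUAF), are dense in $C([0,1]^d)$. This paper asks which functions such networks reproduce with no error. We first prove that one EUAF architecture, with width $120d+48$ and depth $42d+30$, reproduces on $[0,1]^d$ every ReLU network that has rational parameters and is in general position, whatever its width and depth. At least $d^2$ neurons are necessary. More generally, suppose that the parameters lie in a field of degree $n$ over $\mathbb Q$ and that at most $k\ge d\ge2$ pre-activations vanish at any one point. Then the optimal number of neurons is of order $nk^2$. Furthermore, classification functions whose labels range over a $\mathbb Q$-vector space of dimension $n$ need $n+\mathcal O(d^2)$ neurons, so no fixed size handles all algebraic labels. Finally, we characterize by a local condition all families of functions that can be reproduced at a fixed size.

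## 1. Introduction

Approximation theory studies a hypothesis space through its closure. For the fixed-size networks of Shen, Yang, and Zhang (2022), the closure is the whole space of continuous functions, so it says little about the functions that the networks generate. Those authors identified one infinite family that is generated exactly: functions that take constant rational values on finitely many disjoint compact sets. It is natural to ask what else the space contains. In particular, does it contain the ordinary ReLU networks, of all sizes?

One might expect not. A large ReLU network bends along a huge number of oblique facets, while fixed-size constructions see the input through a Cartesian grid. In this paper we show that the answer is nevertheless yes for generic rational networks. The cost of exact representation is governed by two quantities: how complicated the target is near a single point, and how many rationally independent numbers it involves.

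### 1.1 Main Results

Let $\Omega=[0,1]^d$. The EUAF and the ReLU are
$$
\sigma(t)=\begin{cases}\big|t-2\lfloor \tfrac{t+1}{2}\rfloor\big|, & t\ge0,\\[2pt] \dfrac{t}{1-t}, & t<0,\end{cases}
\qquad\qquad \rho(t)=\max\{t,0\}.
$$
Let $\mathscr H_d(N,L)$ be the set of functions on $\Omega$ generated by standard $\sigma$-activated feed-forward networks with real parameters, at most $L$ hidden layers, and at most $N$ neurons in each hidden layer.

A ReLU network with $P$ hidden neurons is a sequence of functions
$$
z_i(\mathbf x)=\mathbf a_i\cdot\mathbf x+b_i+\sum_{j<i}w_{ij}\,\rho\big(z_j(\mathbf x)\big),\qquad i=1,\dots,P+1, \tag{1}
$$
and it generates $f=z_{P+1}$. This covers every width, depth, and pattern of skip connections. The **multiplicity** of the network is
$$
\max_{\mathbf x\in\Omega}\ \#\{i\le P: z_i(\mathbf x)=0\}.
$$
We say that the network is **in general position** if its multiplicity is at most $d$. For any weights, this holds for all bias vectors outside finitely many hyperplanes (Lemma 12).

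**Theorem 1.** *Let $f$ be generated by a ReLU network, of any size, that has rational parameters and is in general position. Then there exists $\phi\in\mathscr H_d(120d+48,\,42d+30)$, with rational parameters, such that*
$$
\phi(\mathbf x)=f(\mathbf x)\quad\text{for all }\mathbf x\in[0,1]^d .
$$
*EUAF networks with fewer than $d^2$ hidden neurons cannot reproduce all such $f$, even those with one hidden layer.*

Since the representation is exact, every property of the target is inherited. Here is an example.

**Corollary 2.** *For any convex $f\in C(\Omega)$ and $\varepsilon>0$, there is a convex $\phi\in\mathscr H_d(120d+48,\,42d+30)$ with $|\phi-f|<\varepsilon$ on $\Omega$.*

Theorem 1 assumes rationality and general position. Our second result determines the cost of relaxing both. For a field $\mathbb F\subseteq\mathbb R$, let $\mathscr R_d(k,\mathbb F)$ be the set of functions on $\Omega$ generated by ReLU networks with parameters in $\mathbb F$ and multiplicity at most $k$. Let $N_d(k,\mathbb F)$ be the least $N$ such that each of them is generated on $\Omega$ by an EUAF network with at most $N$ hidden neurons.

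**Theorem 3.** *Let $k\ge d$ and $n=[\mathbb F:\mathbb Q]$. If $n=\infty$, then $N_d(k,\mathbb F)=\infty$. If $n<\infty$, then*
$$
\mathscr R_d(k,\mathbb F)\subseteq\mathscr H_d\big(24n(5k+2),\,42k+30\big),
$$
*and for $d\ge2$,*
$$
n\max\{d^2,\ k^2/4\}\ \le\ N_d(k,\mathbb F)\ \le\ 8208\,nk^2 .
$$

Thus weights in $\mathbb Q(\sqrt2)$ cost a constant factor, whereas no fixed size handles weights in $\mathbb Q(\pi)$. The same mechanism shows how far the rational labels in the classification theorem of Shen, Yang, and Zhang can be generalized.

**Theorem 4.** *Let $V\subseteq\mathbb R$ be a $\mathbb Q$-vector space of dimension $n\in\{1,2,\dots,\infty\}$. Let $N$ be the least number with the following property: for all $J$, all pairwise disjoint compact sets $E_1,\dots,E_J\subseteq\mathbb R^d$, and all $r_1,\dots,r_J\in V$, some EUAF network with at most $N$ hidden neurons equals $r_j$ on each $E_j$. Then*
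$$
n\le N\le n+432d(2d+1)+15 .
$$

Our last theorem concerns arbitrary targets. We say that a family of functions on $\Omega$ **has fixed size** if it is contained in $\mathscr H_d(N,L)$ for some $N$ and $L$.

**Theorem 5.** *A family $\mathscr F$ has fixed size if and only if there are integers $s$ and $n$ with the following property. For each $f\in\mathscr F$ there is a $\mathbb Q$-vector space $V_f\subseteq\mathbb R$ of dimension at most $n$ such that, near every point of $\Omega$, the function $f$ agrees with some network of the form (1) that has at most $s$ hidden neurons, each activated by $\rho$ or $\sigma$, and all parameters in $V_f$.*

For piecewise linear targets the condition is geometric. The **valence** of $f$ is the least $v$ such that every point has a neighborhood in $\Omega$ over which the graph of $f$ is covered by the graphs of $v$ affine functions.

**Corollary 6.** *A family of functions generated by rational ReLU networks has fixed size if and only if its valences are bounded. The family of all such functions has fixed size if and only if $d=1$.*

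**Remark.** These results count neurons. The parameters of $\phi$ determine $f$, so their bit lengths are necessarily unbounded, and we claim no saving of memory. The lower bounds hold for real parameters of any magnitude.

### 1.2 Related Work

Fixed-size universal approximation goes back to Kolmogorov (1957) and Maiorov and Pinkus (1999). Yarotsky (2021) obtained it with elementary activations, and Shen, Yang, and Zhang (2022) obtained it with the EUAF and $\mathcal O(d^2)$ neurons. Later work treated the number of distinct parameters (Maiti, Michelle, and Yang, 2024), Sobolev norms (Li, Yang, and Zhang, 2026), and the magnitude of the parameters (Li, Shen, Yang, and Zhang, 2026). Cheng, Wang, and Wang (2026) showed that $d+1$ neurons are necessary and sufficient for $d\ge2$ when discontinuous activations are allowed. These results concern a positive error, and the lower bounds on the number of neurons in Maiti et al. and Cheng et al. are linear in $d$.

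Two earlier results are closest to ours. The first is the following theorem, which we use only for the upper bound in Theorem 4.

> *(Shen, Yang, and Zhang, 2022, Theorem 4.) For pairwise disjoint compact sets $E_1,\dots,E_J\subseteq\mathbb R^d$ and rational $r_1,\dots,r_J$, some EUAF network with width $36d(2d+1)$ and depth $12$ equals $r_j$ on each $E_j$.*

The second is the construction of Fan, Li, Wang, and Wang (2026). They realize rational polynomials on the cells of a Cartesian grid with a fixed architecture that includes the discontinuous floor function. In the first result the pieces are separated by gaps, and in the second they are aligned with a grid. In ours they meet along arbitrary facets, and the activation is continuous.

Exact representation of piecewise linear functions by ReLU networks has a large literature; see Arora et al. (2018). Vardi, Yehudai, and Shamir (2022) approximate wide ReLU networks by narrow and deep ones. In that line of work the size grows with the target. To our knowledge, exact representation of ReLU networks at a fixed size has not been studied, and neither has the dependence of the size on the coefficient field.

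Several of our tools are borrowed.

- The exact square and the staircase $t-\sigma(t)$ come from Shen, Yang, and Zhang (2022).
- Storing a table by the Chinese remainder theorem is Gödel's $\beta$-function, which Fan et al. (2026) use in networks.
- Shifted grids go back to Kolmogorov (1957).
- Letting one network supply the weights of another is the idea of a hypernetwork (Ha, Dai, and Le, 2017).
- The genericity argument in Lemma 12 is standard; compare Hanin and Rolnick (2019).
- Yarotsky (2023) uses polynomial constraints on the values of fixed-size formulas in a different setting.

The new ingredients are the sparse system of local rules, its evaluation in sliding slots, and a dimension count over conjugate networks.

Section 2 introduces notation and states the auxiliary results. Section 3 proves the main results assuming them. Sections 4–6 prove the auxiliary results, and Section 7 concludes.

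## 2. Notations and Proof Ideas

### 2.1 Notations

- $\mathbb N=\{0,1,2,\dots\}$. Norms and distances in $\mathbb R^d$ refer to the maximum norm. Neighborhoods of subsets of $\Omega$ are relative to $\Omega$.
- $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis, and $\mathbf 1=\mathbf e_1+\dots+\mathbf e_d$.
- $\phi'(\mathbf x;\mathbf u)=\lim_{t\to0^+}\big(\phi(\mathbf x+t\mathbf u)-\phi(\mathbf x)\big)/t$.
- A **measurement** at $\mathbf x\in\mathbb Q^d$ is a functional $\phi\mapsto c_0\phi(\mathbf x)+\sum_l c_l\,\phi'(\mathbf x;\mathbf u_l)$ with finitely many $c_l\in\mathbb Q$ and $\mathbf u_l\in\mathbb Q^d$.

We describe EUAF networks by short programs. One of their instructions comes from the next lemma.

**Lemma 7.** *For any $J\in\mathbb N$ and any table $t:\{0,\dots,J\}\to\mathbb Q$, an EUAF network with width $2$, depth $2$, and rational parameters generates a function $\Lambda$ with $\Lambda(j)=t(j)$ for all $j$.*

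We call $\Lambda$ a **lookup**. Suppose that a table takes values in a $\mathbb Q$-vector space with basis $\omega_1,\dots,\omega_n$. Then it is read by a combination $\sum_l\omega_l\Lambda_l$ of $n$ lookups.

A **program with memory $M$ and $T$ rounds** is a sequence of lists $\mathbf v_0,\dots,\mathbf v_T$ of functions on $\Omega$. The first list is $\mathbf v_0=(x_1,\dots,x_d)$. Each later list has at most $M$ entries, and each entry has one of the forms
$$
u,\qquad \sigma(u),\qquad \rho(u),\qquad uu',\qquad \Lambda(u),
$$
where $u,u'$ are affine combinations of the entries of the preceding list and $\Lambda$ is a lookup. An entry of the first form **carries** $u$. The program **computes** every affine combination of the entries of $\mathbf v_T$.

**Lemma 8.** *A function computed by a program with memory $M$ and $T$ rounds belongs to $\mathscr H_d(6M,2T)$. If all the affine combinations have rational coefficients, then the network has rational parameters.*

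### 2.2 Key Ideas of Proving Theorems 1 and 3

Near any point, a ReLU network of multiplicity $k$ collapses to one with $k$ hidden neurons, since the other neurons are affine there. The collapsed network has $\mathcal O(k^2)$ parameters, and these can be read from tables. The difficulty is to pass continuously from one collapsed network to the next. The basic tool for this is the following proposition.

**Proposition 9.** *Let $\delta>0$.*

*(i) There are functions $\lambda_c,I_c:\Omega\to[0,\infty)$ for $c=0,\dots,d$, and finitely many points $\mathbf y_{c,I}\in\Omega$, such that $\sum_c\lambda_c=1$ and*
$$
\lambda_c(\mathbf x)>0\quad\Longrightarrow\quad I_c(\mathbf x)\in\mathbb N\ \text{ and }\ \|\mathbf x-\mathbf y_{c,I_c(\mathbf x)}\|\le\delta .
$$
*These functions are computed by a program whose memory and number of rounds depend only on $d$.*

*(ii) Let $F:\Omega\to\mathbb Q^p$ be any map. A program with memory $4d+2p$ and $5(d+1)$ rounds computes $\mathbf x$ and a map $\widetilde F$ such that each value $\widetilde F(\mathbf x)$ is a convex combination of values $F(\mathbf y)$ with $\mathbf y\in\Omega$ and $\|\mathbf y-\mathbf x\|\le\delta$.*

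*Both programs have rational coefficients.*

Part (i) lets us evaluate $d+1$ collapsed networks and average them. This costs $\mathcal O(dk^2)$ neurons over $\mathbb Q$, which is too many by a factor of $d$. To remove this factor, we change the description one neuron at a time. A **rule** is a local formula for a single neuron, and the next proposition shows that $2k+1$ rules suffice at any point.

**Proposition 10.** *Let the network (1) have parameters in $\mathbb F$ and multiplicity at most $k$. Then there are rules $\alpha=1,\dots,Q$, each with a nonempty compact set $U_\alpha\subseteq\Omega$, an index $i(\alpha)\in\{1,\dots,P+1\}$, and a set $A_\alpha\subseteq\{1,\dots,i(\alpha)-1\}$, such that $i(1)\le\dots\le i(Q)$ and the following hold.*

*(a) On a neighborhood of $U_\alpha$,*
$$
z_{i(\alpha)}=\widehat{\mathbf a}_\alpha\cdot\mathbf x+\widehat b_\alpha+\sum_{j\in A_\alpha}\widehat w_{\alpha j}\,\rho(z_j), \tag{2}
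$$
*with constant coefficients in $\mathbb F$.*

*(b) Put $W_i=\bigcup_{i(\alpha)=i}U_\alpha$. Then $W_{P+1}=\Omega$, and $W_j$ is a neighborhood of $U_\alpha$ whenever $j\in A_\alpha$.*

*(c) No point lies in more than $2k+1$ of the sets $U_\alpha$.*

We load the rules in use into $4k+2$ slots, in their natural order. As $\mathbf x$ moves, rules enter and leave, and the others slide along the slots to make room. A moving rule occupies two slots for a while. Both hold the same value, so shifting weight from one to the other causes no error.

For the lower bounds, note that the real parameters of an EUAF network are shared by all points. Apart from finitely many choices, each neuron has only one further datum at a given point: the *integer* that indexes the current period of the triangular wave. An element of $\mathbb F$ has $n$ rational coordinates, and we show that it uses up $n$ such integers.

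**Proposition 11.** *Let $V\subseteq\mathbb R$ be a $\mathbb Q$-vector space of dimension at least $n$, and let $N,p\in\mathbb N$. Suppose that for every $J$ there are points $\mathbf x_1,\dots,\mathbf x_J\in\mathbb Q^d$, a vector $D_\nu$ of $p$ measurements at each $\mathbf x_\nu$, and a nonempty open set $O\subseteq\mathbb R^{Jp}$ with the following property. Every point of $O\cap V^{Jp}$ equals $(D_1\phi,\dots,D_J\phi)$ for some EUAF network $\phi$ with at most $N$ hidden neurons. Then $N\ge np$.*

## 3. Detailed Proofs of the Main Results

Throughout this section we assume Lemmas 7 and 8 and Propositions 9–11.

### 3.1 Proof of the Upper Bounds in Theorems 1 and 3

Let $f\in\mathscr R_d(k,\mathbb F)$ with $n<\infty$. We may assume $f>0$ on $\Omega$, by adding an integer to $b_{P+1}$ and subtracting it at the end. Take the rules of Proposition 10 and set $S=4k+2$.

**Step 1: Assign rules to slots.**

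By compactness and Proposition 10, there is $r>0$ with two properties.

- Every point of $\Omega$ is within distance $2r$ of at most $2k+1$ of the sets $U_\alpha$.
- Every point of $\Omega$ within distance $r$ of $U_\alpha$ satisfies (2) and lies in $W_j$ for all $j\in A_\alpha$.

Define continuous functions on $\Omega$ by
$$
\chi_\alpha(\mathbf y)=\min\Big\{1,\ \rho\big(2-\operatorname{dist}(\mathbf y,U_\alpha)/r\big)\Big\},\qquad p_\alpha=2\sum_{\beta\le\alpha}\chi_\beta .
$$
Call $\alpha$ **present** at $\mathbf y$ if $\operatorname{dist}(\mathbf y,U_\alpha)\le r$, that is, if $\chi_\alpha(\mathbf y)=1$. In that case
$$
2\le p_\alpha(\mathbf y)\le S\qquad\text{and}\qquad p_\alpha(\mathbf y)\ge p_\beta(\mathbf y)+2\quad\text{for all }\beta<\alpha . \tag{3}
$$

For each slot $s\in\{1,\dots,S\}$, set $\ell_s^*(\mathbf y)=\alpha$ if $\alpha$ is present at $\mathbf y$ and $|p_\alpha(\mathbf y)-s|<1$. By (3), there is at most one such $\alpha$. If there is none, set $\ell_s^*(\mathbf y)=0$.

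Next, for each $i$ with $\mathbf y\in W_i$, take the first rule $\alpha$ with $i(\alpha)=i$ and $\mathbf y\in U_\alpha$. Choose one integer $s$ nearest to $p_\alpha(\mathbf y)$, and set $\mu_s^*(\mathbf y)=1$. For this slot we have $\ell_s^*(\mathbf y)=\alpha$. Set $\mu_s^*(\mathbf y)=0$ for all remaining slots. By construction,
$$
\mathbf y\in W_i\quad\Longrightarrow\quad\text{exactly one } s \text{ has }\ \mu_s^*(\mathbf y)=1\ \text{ and }\ i\big(\ell_s^*(\mathbf y)\big)=i. \tag{4}
$$

**Step 2: Make the assignment continuous.**

Choose $\delta\in(0,r/2]$ such that $|p_\alpha(\mathbf y)-p_\alpha(\mathbf y')|<1/2$ for all $\alpha$ whenever $\|\mathbf y-\mathbf y'\|\le2\delta$. Apply Proposition 9(ii) to $F=(\ell_s^*,\mu_s^*)_{s=1}^S$, and write $\widetilde F=(\ell_s,\mu_s)_{s=1}^S$.

Fix $\mathbf x\in\Omega$. Write $\widetilde F(\mathbf x)=\sum_t\gamma_tF(\mathbf y_t)$ with $\gamma_t>0$, $\sum_t\gamma_t=1$, and $\|\mathbf y_t-\mathbf x\|\le\delta$. Call the slot $s$ **active** if $\mu_s(\mathbf x)>0$. We claim the following.

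- **(A)** If $s$ is active, then $\alpha_s:=\ell_s(\mathbf x)$ is a rule, and (2) holds at $\mathbf x$ for this rule.
- **(B)** If $s,s'$ are active and $\alpha_{s'}<\alpha_s$, then $s'<s$.
- **(C)** If $j=P+1$, or if $j\in A_{\alpha_s}$ for some active $s$, then
$$\sum_{s'\text{ active},\ i(\alpha_{s'})=j}\mu_{s'}(\mathbf x)=1 .$$

To prove (A), pick $t$ with $\mu_s^*(\mathbf y_t)=1$ and put $\alpha=\ell_s^*(\mathbf y_t)$. Then $\mathbf y_t\in U_\alpha$ and $|p_\alpha(\mathbf y_t)-s|\le1/2$. Every $\mathbf y_{t'}$ is within $2\delta\le r$ of $\mathbf y_t$. Hence $\alpha$ is present at $\mathbf y_{t'}$ and $|p_\alpha(\mathbf y_{t'})-s|<1$. This gives
$$
\ell_s^*(\mathbf y_{t'})=\alpha\quad\text{for every }t', \tag{5}
$$
so $\ell_s(\mathbf x)=\alpha$. Since $\mathbf x$ is within $r$ of $U_\alpha$, equation (2) holds at $\mathbf x$.

To prove (B), take any $\mathbf y_t$. By (5) and (3),
$$
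s'<p_{\alpha_{s'}}(\mathbf y_t)+1\le p_{\alpha_s}(\mathbf y_t)-1<s .
$$

To prove (C), observe that every $\mathbf y_t$ lies in $W_j$. This is clear for $j=P+1$. Otherwise it holds because every $\mathbf y_t$ is within $r$ of $U_{\alpha_s}$. A slot $s'$ with $\mu_{s'}^*(\mathbf y_t)=1$ is active, and $\alpha_{s'}=\ell_{s'}^*(\mathbf y_t)$ by (5). By (4), each $t$ therefore contributes exactly $\gamma_t$ to the sum in (C).

**Step 3: Evaluate the slots.**

Let $\mathbf a(\cdot)$, $b(\cdot)$, $w(\cdot,\cdot)$, and $o(\cdot)$ be combinations of lookups such that, for all rules $\alpha$ and $\beta$,
$$
\mathbf a(\alpha)=\widehat{\mathbf a}_\alpha,\qquad b(\alpha)=\widehat b_\alpha,\qquad
w(\alpha,\beta)=\begin{cases}\widehat w_{\alpha,i(\beta)},& i(\beta)\in A_\alpha,\\ 0,&\text{otherwise,}\end{cases}
\qquad
o(\alpha)=\begin{cases}1,& i(\alpha)=P+1,\\ 0,&\text{otherwise.}\end{cases}
$$
The table $w$ is read at the single argument $(Q+1)\alpha+\beta$. For $s=1,\dots,S$ in turn, define
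$$
\zeta_s=\mathbf a(\ell_s)\cdot\mathbf x+b(\ell_s)+\sum_{s'<s}w(\ell_s,\ell_{s'})\,h_{s'},\qquad h_s=\mu_s\,\rho(\zeta_s).
$$
Finally, set $\phi=\sum_s o(\ell_s)\,h_s$.

Fix $\mathbf x$ again. An inactive slot has $h_s=0$, so the values of the lookups attached to it do not matter. We show by induction that $\zeta_s=z_{i(\alpha_s)}$ for every active $s$. By the induction hypothesis,
$$
\sum_{s'<s}w(\ell_s,\ell_{s'})\,h_{s'}=\sum_{j\in A_{\alpha_s}}\widehat w_{\alpha_s,j}\,\rho(z_j)\sum_{\substack{s'<s\text{ active}\\ i(\alpha_{s'})=j}}\mu_{s'} .
$$
If $s'$ is active and $i(\alpha_{s'})=j<i(\alpha_s)$, then $\alpha_{s'}<\alpha_s$. By (B), the restriction $s'<s$ is therefore automatic, and the inner sum equals $1$ by (C). Now (A) gives $\zeta_s=z_{i(\alpha_s)}$.

Applying (C) with $j=P+1$, we obtain $\phi(\mathbf x)=\rho(z_{P+1}(\mathbf x))=f(\mathbf x)$.

**Step 4: Count the neurons.**

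Step 2 uses memory $4(d+S)$ and $5(d+1)$ rounds. In Step 3 we carry $\mathbf x$, the $\ell_s$, the $\mu_s$, and the $h_s$ found so far. These are at most $d+3S$ entries. Each slot takes four rounds:

1. Read its at most $d+S$ coefficients, using $n$ lookups for each.
2. Form the products in $\zeta_s$, and carry $b(\ell_s)$.
3. Apply $\rho$.
4. Multiply by $\mu_s$.

Two more rounds give $\phi$. The memory is at most $4n(d+S)\le4n(5k+2)$. The number of rounds is $5(d+1)+4S+2\le21k+15$. By Lemma 8,
$$
\phi\in\mathscr H_d\big(24n(5k+2),\,42k+30\big).
$$
For $k\ge2$, the number of hidden neurons is at most $144nk\cdot57k=8208nk^2$. The case $k=d$, $\mathbb F=\mathbb Q$ is the first assertion of Theorem 1. ∎

### 3.2 Proof of the Lower Bounds in Theorems 1 and 3

We apply Proposition 11 with $V=\mathbb F$ to two families of ReLU networks $f_{\mathbf a}$. In each, $\mathbf a$ ranges over a small neighborhood $O$ of a base point. The points $\mathbf x_\nu$ lie in the interior of $\Omega$, so an EUAF network that equals $f_{\mathbf a}$ on $\Omega$ has the same measurements as $f_{\mathbf a}$.

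Two observations are used for both families.

- Having multiplicity at most $k$ is an open condition on the parameters. Indeed, for each set $A$ of $k+1$ hidden neurons, $\min_{\Omega}\max_{j\in A}|z_j|$ depends continuously on them.
- Suppose that, for all $\mathbf a\in O$, the map $\mathbf u\mapsto f_{\mathbf a}'(\mathbf x_\nu;\mathbf u)$ is linear on a fixed ball with a rational center. Its partial derivatives there are difference quotients with a fixed rational step. Hence they are the values of fixed measurements.

**Step 1: One hidden layer gives $nd^2$.**

Let $\mathbf x_\nu=\frac{\nu}{J+1}\mathbf 1$ and
$$
f_{\mathbf a}(\mathbf x)=\sum_{\nu=1}^J\sum_{i=1}^d\rho\big(\mathbf a_{\nu i}\cdot(\mathbf x-\mathbf x_\nu)\big),
$$
with base point $\mathbf a_{\nu i}=\mathbf e_i$. At the base point the multiplicity is $d$, and only the neurons with index $\nu$ have vanishing pre-activations at $\mathbf x_\nu$. Both facts persist on a small $O$. Thus $f_{\mathbf a}\in\mathscr R_d(d,\mathbb F)$ when $\mathbf a\in O$ has entries in $\mathbb F$, and
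$$
f_{\mathbf a}'(\mathbf x_\nu;\mathbf u)=\sum_{i=1}^d\rho(\mathbf a_{\nu i}\cdot\mathbf u)+(\text{a linear function of }\mathbf u).
$$
For small $O$, the gradient of this function near $\mathbf u=\mathbf 1$, minus its gradient near $\mathbf u=\mathbf 1-2\mathbf e_i$, equals $\mathbf a_{\nu i}$. Proposition 11 therefore applies with $p=d^2$ and gives $N\ge nd^2$.

This completes the proof of Theorem 1. If $\mathbb F$ has infinite degree, the bound holds for every finite $n$, so $N_d(k,\mathbb F)=\infty$.

**Step 2: Two hidden layers give $nk^2/4$.**

Let $k\ge d\ge2$ and $q=\lceil k/2\rceil$. For $\mathbf c=(c_{ij})\in\mathbb R^{q\times q}$ and $\mathbf u\in\mathbb R^2$, define
$$
G_{\mathbf c}(\mathbf u)=\sum_{i=1}^q\rho\big(g_i(\mathbf u)\big),\qquad
g_i(\mathbf u)=c_{i1}u_1-\frac{i\,u_2}{q+1}+\sum_{j=1}^{q-1}(c_{i,j+1}-c_{ij})\,\rho(u_1-ju_2).
$$
This is a positively homogeneous network with $2q-1\le k$ hidden neurons. The slope of $t\mapsto g_i(t,1)$ on $(j-1,j)$ is $c_{ij}$.

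Take the base point $c_{ij}=(-1)^{j-1}$. There
$$
g_i=g-\frac{i\,u_2}{q+1},\qquad\text{where}\quad g(\mathbf u)=u_1+2\sum_{j=1}^{q-1}(-1)^j\rho(u_1-ju_2).
$$
At any $\mathbf u\ne\mathbf 0$, at most one pre-activation vanishes. If $u_2=0$, all of them equal $\pm u_1$. If $u_2\ne0$, the numbers $u_1-ju_2$ are distinct, and so are the numbers $g_i(\mathbf u)$. Moreover, $u_1=ju_2$ makes $g(\mathbf u)/u_2$ an integer, so that no $g_i(\mathbf u)$ vanishes.

No linear piece of $g_i$ is zero, because its coefficient of $u_2$ is not an integer. Hence all zeros of the pre-activations lie in a finite union $Z$ of lines through the origin.

Choose rational points $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J\in(0,1)^2$ such that $\boldsymbol\xi_\nu\notin\boldsymbol\xi_{\nu'}+Z$ for $\nu\ne\nu'$, and such that no point lies in three of the sets $\boldsymbol\xi_\nu+Z$. This can be done one point at a time. The translates already chosen share no line, so they have finitely many pairwise intersection points, and the next point has only finitely many lines to avoid. Put
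$$
\mathbf x_\nu=(\boldsymbol\xi_\nu,\tfrac12,\dots,\tfrac12),\qquad
f_{\mathbf a}(\mathbf x)=\sum_{\nu=1}^J G_{\mathbf c_\nu}\big((x_1,x_2)-\boldsymbol\xi_\nu\big),\qquad \mathbf a=(\mathbf c_1,\dots,\mathbf c_J).
$$
At the base point the multiplicity is at most $\max\{2q-1,2\}\le k$, and only the $\nu$-th summand has vanishing pre-activations at $\mathbf x_\nu$. Both facts persist on a small $O$. Hence $f_{\mathbf a}'(\mathbf x_\nu;\mathbf u)$ equals $G_{\mathbf c_\nu}(u_1,u_2)$ plus a linear function of $\mathbf u$.

At the base point, $g_i(t,1)=\sigma(t)-\frac{i}{q+1}$ for $t\in[0,q]$. This function has exactly one zero $t_{ij}$ in $(j-1,j)$, and the $t_{ij}$ are distinct multiples of $\frac1{q+1}$. Consider the two directions
$$
\Big(t_{ij}\pm\tfrac{1}{2(q+1)},\ 1,\ 0,\dots,0\Big).
$$
At these directions no pre-activation of $G_{\mathbf c_\nu}$ vanishes, and only $g_i$ has different signs. This persists on small balls around the two directions, for all $\mathbf a$ in a small $O$. So the two values of $\partial f_{\mathbf a}'(\mathbf x_\nu;\mathbf u)/\partial u_1$ differ by the $(i,j)$ entry of $\mathbf c_\nu$, up to a fixed sign.

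Proposition 11 applies with $p=q^2$ and gives $N\ge nq^2\ge nk^2/4$. ∎

### 3.3 Proof of Theorem 4

For the lower bound, take the sets $E_\nu$ to be distinct rational points $\{\mathbf x_\nu\}$. Apply Proposition 11 with $p=1$, $D_\nu\phi=\phi(\mathbf x_\nu)$, and $O=\mathbb R^J$.

For the upper bound, let $n<\infty$. After rescaling a basis $\omega_1,\dots,\omega_n$ of $V$ and choosing a suitable shift $r_0$, we can write
$$
r_j=r_0+\sum_{l=1}^n\omega_l\,t_l(j)\qquad\text{with }t_l(j)\in\mathbb N .
$$
Let $D$ be a positive multiple of $J!$ with $D\ge2t_l(j)$ for all $l$ and $j$. The integers $q_j=1+(j+1)D$ are pairwise coprime, as shown in Section 5.2. Choose $w_l\in\mathbb N$ with $w_l\equiv t_l(j)\pmod{q_j}$ for all $j$. Then $\sigma(2w_l/q_j)=2t_l(j)/q_j$.

By the theorem quoted in Section 1.2, a network with at most $432d(2d+1)$ hidden neurons generates a function $q$ that equals $q_j$ on $E_j$. Therefore
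$$
r_0+\frac q2\sum_{l=1}^n\omega_l\,\sigma(2w_l/q)=r_j\quad\text{on }E_j .
$$
We count the additional neurons using the identities of Section 5.1. Two neurons form $1/q$ and carry $q$. Another $n+1$ form the sum and carry $q$. At most $12$ form the product. The total is $n+15$. ∎

### 3.4 Proofs of Theorem 5 and the Corollaries

**Proof of Theorem 5.** Suppose that $\mathscr F\subseteq\mathscr H_d(N,L)$. Take $s=NL$, and let $V_f$ be spanned by the parameters of a network that generates $f$.

Conversely, let $\Phi(\mathbf x,\boldsymbol\theta)$ be the architecture (1) with $2s$ hidden neurons, activated alternately by $\rho$ and $\sigma$. Every local network in the hypothesis is obtained from it by setting unused parameters to zero.

Fix $f\in\mathscr F$. By the Lebesgue number lemma, there are $\delta>0$ and parameter vectors $\boldsymbol\theta(\mathbf y)$ with entries in $V_f$ such that
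$$
\Phi(\mathbf x,\boldsymbol\theta(\mathbf y))=f(\mathbf x)\quad\text{for all }\mathbf x,\mathbf y\in\Omega\text{ with }\|\mathbf x-\mathbf y\|\le\delta .
$$
Apply Proposition 9(i). Let $\Theta_c$ read the table $I\mapsto\boldsymbol\theta(\mathbf y_{c,I})$, using at most $n$ lookups per entry. Then
$$
f(\mathbf x)=\sum_{c=0}^d\lambda_c(\mathbf x)\,\Phi\big(\mathbf x,\Theta_c(I_c(\mathbf x))\big)\quad\text{on }\Omega .
$$
The right side is built from $\mathbf x$, the $\lambda_c$, and the $I_c$ by affine combinations, lookups, products, $\rho$, and $\sigma$. The number of these operations depends only on $d$, $s$, and $n$. Lemma 8 completes the proof. ∎

**Proof of Corollary 6.** Suppose that $f$ equals an EUAF network $\phi$ with $N$ hidden neurons on $\Omega$. Fix $\mathbf x\in\Omega$. Since $f$ is piecewise linear and $\Omega$ is convex,
$$
f(\mathbf x+\mathbf u)=f(\mathbf x)+\phi'(\mathbf x;\mathbf u)
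$$
for all small $\mathbf u$ with $\mathbf x+\mathbf u\in\Omega$. By the chain rule (7) below, $\phi'(\mathbf x;\mathbf u)$ is given by one of $2^N$ linear functions of $\mathbf u$, according to whether each neuron uses the left or the right derivative of $\sigma$. So the valence of $f$ is at most $2^N$.

Conversely, let $f$ have valence at most $v$. Each point has a closed box as a neighborhood in $\Omega$ on which $f$ has at most $v$ distinct affine pieces. These pieces have rational coefficients. We use the theorem of Ovchinnikov (2002): a continuous piecewise linear function on a closed convex domain is a maximum of minima of subsets of its affine pieces. Since
$$
\max\{a,b\}=a+\rho(b-a)\quad\text{and}\quad\min\{a,b\}=a-\rho(a-b),
$$
the function $f$ agrees on the box with a rational ReLU network having at most $v2^v$ hidden neurons. Theorem 5 applies with $V_f=\mathbb Q$.

For $d=1$ the valence is at most $2$. For $d\ge2$, the function $\sum_{j=1}^J\rho(x_1-jx_2)$ has valence $J+1$. ∎

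For Corollary 2 we need the fact that general position is generic.

**Lemma 12.** *Fix the weights $\mathbf a_i$ and $w_{ij}$ in (1). The vectors $\mathbf b=(b_1,\dots,b_P)$ for which the multiplicity exceeds $d$ lie in a finite union of hyperplanes.*

**Proof.** For each pattern of signs, $(z_1,\dots,z_P)^T=\mathbf A\mathbf x+\mathbf C\mathbf b$. The matrices $\mathbf A$ and $\mathbf C$ depend only on the pattern and the weights, and $\mathbf C$ is triangular with unit diagonal. For each set of $d+1$ rows, fix a nonzero vector $\mathbf v$ supported on these rows with $\mathbf v^T\mathbf A=\mathbf 0$. If the corresponding $z_i$ vanish at a point with this pattern, then $\mathbf v^T\mathbf C\mathbf b=0$. This is a hyperplane, because $\mathbf v^T\mathbf C\ne\mathbf 0$. ∎

**Proof of Corollary 2.** A continuous convex function on $\Omega$ is a uniform limit of finite maxima of affine functions. So there are rational affine functions $l_0,\dots,l_P$ whose maximum is within $\varepsilon/2$ of $f$. We have
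$$
\max_il_i=l_0+\sum_{i=1}^P\rho(z_i),\qquad\text{where}\quad z_i=l_i-l_0-\sum_{j<i}\rho(z_j).
$$
Changing the bias of $z_i$ amounts to changing the constant term of $l_i$, which preserves convexity. By Lemma 12, rational changes smaller than $\varepsilon/2$ put the network in general position. Now apply Theorem 1. ∎

## 4. Proof of Proposition 10

A rule for neuron $i$ keeps the earlier neurons with small pre-activations and linearizes the others. Each neuron draws the line between small and large in its own band of thresholds. Because the bands are disjoint, a borderline value of $|z_j|$ creates an extra rule for only one neuron.

**Step 1: Define the rules.**

By compactness, there is $\tau>0$ such that at each $\mathbf x\in\Omega$, at most $k$ hidden neurons satisfy $|z_j(\mathbf x)|\le\tau$. Put
$$
\tau_i=\frac{i\,\tau}{P+1}\quad(0\le i\le P+1),\qquad \eta=\frac{\tau}{(P+1)(k+1)} .
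$$
A rule is a triple $\alpha=(i,A,\boldsymbol\epsilon)$. Here $1\le i\le P+1$ and $A\subseteq\{1,\dots,i-1\}$, and $\boldsymbol\epsilon$ assigns a sign $\epsilon_j=\pm1$ to each $j<i$ outside $A$. Define
$$
m_\alpha^-=\max\big(\{\tau_{i-1}\}\cup\{|z_j|:j\in A\}\big),\qquad
m_\alpha^+=\min\big(\{\tau_i\}\cup\{\epsilon_jz_j:j<i,\ j\notin A\}\big).
$$
Let $X_i=\{\mathbf x\in\Omega:|z_i(\mathbf x)|\le\tau\}$ for $i\le P$, and let $X_{P+1}=\Omega$. Set
$$
U_\alpha=\{\mathbf x\in X_i:\ m_\alpha^+(\mathbf x)-m_\alpha^-(\mathbf x)\ge\eta\}.
$$
These sets are compact. Discard the empty ones, and number the remaining rules so that $i$ is nondecreasing.

**Step 2: Verify (a).**

Consider the open set on which $\epsilon_jz_j>0$ for all $j<i$ outside $A$. It contains $U_\alpha$, since $m_\alpha^+\ge\eta$ there. On this set, $\rho(z_j)$ equals $z_j$ or $0$ for each such $j$, according to $\epsilon_j$. By induction on $j\le i$, equation (1) then expresses $z_j$ as an affine combination, with constant coefficients in $\mathbb F$, of $\mathbf x$ and the $\rho(z_{j'})$ with $j'\in A$. The case $j=i$ is (2).

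**Step 3: Verify (b) and (c).**

Fix $i$ and $\mathbf x\in X_i$. Remove the points $|z_j(\mathbf x)|$, $j<i$, from the interval $(\tau_{i-1},\tau_i)$, and call the remaining components **gaps**. There are at most $1+n_i$ gaps, where
$$
n_i=\#\{j\le P:\ \tau_{i-1}<|z_j(\mathbf x)|<\tau_i\},\qquad \sum_{i=1}^{P+1}n_i\le k. \tag{6}
$$
In particular, some gap $(a,b)$ has length at least $\eta$. Take $A=\{j<i:|z_j(\mathbf x)|\le a\}$, and let $\epsilon_j$ be the sign of $z_j(\mathbf x)$ for the other $j<i$. The resulting rule satisfies $\mathbf x\in U_\alpha$. Hence $W_i=X_i$ for all $i$.

If $j\in A_\alpha$, then $|z_j|\le m_\alpha^-\le\tau-\eta$ on $U_\alpha$. So $X_j$ is a neighborhood of $U_\alpha$, which proves (b).

Conversely, suppose that $\mathbf x\in U_\alpha$ and $i(\alpha)=i$. Then $\epsilon_jz_j(\mathbf x)=|z_j(\mathbf x)|>0$ for all $j<i$ outside $A_\alpha$, and the interval $\big(m_\alpha^-(\mathbf x),m_\alpha^+(\mathbf x)\big)$ is a gap. This gap determines $A_\alpha$, and the point $\mathbf x$ determines the signs. So at most $1+n_i$ rules for neuron $i$ have $\mathbf x\in U_\alpha$.

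A point lies in at most $k+1$ of the sets $X_i$. By (6), it therefore lies in at most $(k+1)+k$ of the sets $U_\alpha$. This proves (c). ∎

## 5. Proof of Proposition 9

We first prove the proposition, and then Lemmas 8 and 7.

**Step 1: Construct $I_c$ and $\lambda_c$.**

Let $\eta=1/(4d+4)$. For $t\ge0$, define
$$
e(t)=\frac{\sigma(t+\eta)-\sigma(t)}{\eta},\qquad \psi(t)=\frac{t-e(t)\sigma(t)}2,\qquad \beta(t)=\rho\Big(2-\frac{\sigma(2t)}{2\eta}\Big).
$$
Since $|e(t)|\le1$ and $0\le\sigma(t)\le t$, we have $\psi\ge0$. Since $\sigma(2t)=2\operatorname{dist}(t,\mathbb Z)$, we also have the following two facts.

- If $\beta(t)<1$, then $\operatorname{dist}(t,\mathbb Z)>\eta$. In this case $e(t)=\pm1$ is the slope of $\sigma$ at $t$. So $2\psi(t)$ is the even integer nearest to $t$, and $|t-2\psi(t)|<1$.
- If $\beta(t)>0$, then $\operatorname{dist}(t,\mathbb Z)<\frac1{2(d+1)}$.

Choose an integer $K\ge2/\delta$. For $c=0,\dots,d$, put $t_{cj}=Kx_j+\frac c{d+1}$ and
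$$
I_c=\sum_{j=1}^d(K+2)^{j-1}\psi(t_{cj}),\qquad g_c=\rho\Big(1-\sum_{j=1}^d\beta(t_{cj})\Big),\qquad \lambda_c=g_c\prod_{c'<c}(1-g_{c'}).
$$
We have $0\le g_c\le1$. By the second fact, for each $j$ there is at most one $c$ with $\beta(t_{cj})>0$. There are $d$ values of $j$ and $d+1$ values of $c$, so at every point some $g_c$ equals $1$. Hence
$$
\sum_c\lambda_c=1-\prod_c(1-g_c)=1 .
$$

Suppose that $\lambda_c(\mathbf x)>0$. Then $\beta(t_{cj})<1$ for all $j$. By the first fact, the $\psi(t_{cj})$ are integers in $\{0,\dots,K+1\}$, and they are the digits of $I_c(\mathbf x)$ in base $K+2$. Two such points with the same value of $I_c$ are therefore within $2/K\le\delta$ of each other. For each value $I$ taken by $I_c$ on $\{\lambda_c>0\}$, let $\mathbf y_{c,I}$ be a point of that set where it is taken.

Given $F$, let $\boldsymbol\Lambda_c$ be a vector of $p$ lookups with $\boldsymbol\Lambda_c(I)=F(\mathbf y_{c,I})$ for all these $I$. Then
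$$
\widetilde F=\sum_{c=0}^d\lambda_c\,\boldsymbol\Lambda_c(I_c)
$$
has the property required in (ii).

**Step 2: Write the program.**

We treat $c=0,\dots,d$ in turn. Throughout stage $c$ we carry $d+p+1$ entries: the input $\mathbf x$, the partial sum $\sum_{c'<c}\lambda_{c'}\boldsymbol\Lambda_{c'}(I_{c'})$, and the number
$$
1-\sum_{c'<c}\lambda_{c'}=\prod_{c'<c}(1-g_{c'}).
$$
The stage has five rounds, with the following additional entries.

1. The $3d$ values $\sigma(t_{cj})$, $\sigma(t_{cj}+\eta)$, and $\sigma(2t_{cj})$.
2. The $2d$ values $e(t_{cj})\sigma(t_{cj})$ and $\beta(t_{cj})$.
3. The value $g_c$ and the vector $\boldsymbol\Lambda_c(I_c)$.
4. The value $\lambda_c$ and the vector $\boldsymbol\Lambda_c(I_c)$.
5. The value $\lambda_c$ and the vector $\lambda_c\boldsymbol\Lambda_c(I_c)$.

The entries to be carried in the next stage are affine combinations of the last list. The memory is at most $d+p+1+\max\{3d,p+1\}\le4d+2p$. This proves (ii). For (i), omit the lookups and carry every $I_c$ and $\lambda_c$ to the end. ∎

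### 5.1 Proof of Lemma 8

All functions in a program are continuous on $\Omega$. So one positive integer $B$ bounds the absolute values of all entries and all arguments. For $|u|,|u'|\le B$ we have
$$
u=2B\,\sigma\Big(\frac{u+B}{2B}\Big)-B,\qquad |u|=B-B\,\sigma\Big(1+\frac uB\Big),\qquad \rho(u)=\frac{u+|u|}2,
$$
$$
uu'=B^2\bigg[\Big(\frac{u+u'}{2B}\Big)^2-\Big(\frac{u-u'}{2B}\Big)^2\bigg].
$$
Moreover, $1/q=1+\sigma(1-q)$ for $q\ge1$. For $t\in[-1,1]$, apply this identity to $q=t+2$, to $q=t+3$, and then to $q=\frac{12}{(t+2)(t+3)}$. This gives the formula of Shen, Yang, and Zhang,
$$
t^2=12\,\sigma\big(1-12\sigma(-t-1)+12\sigma(-t-2)\big)+6-5t,
$$
which has width $3$ and depth $2$.

Each of the five instructions is therefore realized with width at most $6$ and depth exactly $2$. Here we use Lemma 7 for lookups, and the first identity for padding. Place the instructions of a round side by side, and merge the affine maps between consecutive rounds. The result has width $6M$ and depth $2T$, and all the constants introduced are rational. ∎

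### 5.2 Proof of Lemma 7

After a rational affine change of the output, we may assume $t(j)\in\mathbb N$. Put
$$
A=2\max_jt(j)+1,\qquad D=2A\cdot J!,\qquad q_j=1+(j+1)D .
$$
The $q_j$ are pairwise coprime. Indeed, a prime dividing $q_i$ and $q_j$ with $i<j$ divides $(j-i)D$. Since $j-i$ divides $D$, this prime divides $D$, which contradicts $q_j\equiv1\pmod D$.

The interval $\big[\frac{2t(j)}A,\frac{2t(j)+1}A\big]\subseteq[0,1]$ has length $1/A>2/q_j$. So it contains $2r_j/q_j$ for some $r_j\in\mathbb N$. By the Chinese remainder theorem, there is $w\in\mathbb N$ with $w\equiv r_j\pmod{q_j}$ for all $j$. By periodicity,
$$
\sigma\Big(\frac{2w}{q_j}\Big)=\frac{2r_j}{q_j},\qquad \sigma\Big(\frac{2Aw}{q_j}\Big)=\frac{2Ar_j}{q_j}-2t(j).
$$
Let $v(u)=1+\sigma\big(-(u+1)D\big)$, so that $v(j)=1/q_j$. Then
$$
\Lambda(u)=\tfrac12\Big[A\,\sigma\big(2w\,v(u)\big)-\sigma\big(2Aw\,v(u)\big)\Big]
$$
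satisfies $\Lambda(j)=t(j)$ for all $j$. ∎

## 6. Proof of Proposition 11

Every EUAF network with at most $N$ hidden neurons is an instance of (1) with $P=N$ and with $\sigma$ in place of $\rho$. Let $\boldsymbol\theta\in\mathbb R^W$ be its parameter vector, where $W$ depends only on $d$ and $N$. Suppose that $N<np$, and fix $J>nW$. Then
$$
nW+JN<nJp .
$$

**Step 1: Measurements are rational functions of $\boldsymbol\theta$ and of $JN$ integers.**

The function $\sigma$ has finite one-sided derivatives $\sigma'_\pm$ everywhere. Hence, whenever $h'(\mathbf x;\mathbf u)$ exists,
$$
(\sigma\circ h)'(\mathbf x;\mathbf u)=\sigma'_\pm\big(h(\mathbf x)\big)\,h'(\mathbf x;\mathbf u). \tag{7}
$$
The sign is that of $h'(\mathbf x;\mathbf u)$, and either sign may be used when this number is zero.

Let $h$ be the pre-activation of a neuron at $\mathbf x_\nu$, and put $m=\lfloor h/2\rfloor$. Then
$$
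\sigma(h)\in\Big\{\frac h{1-h},\ h-2m,\ 2m+2-h\Big\},\qquad \sigma'_\pm(h)\in\Big\{\frac1{(1-h)^2},\ 1,\ -1\Big\},
$$
and the fractions occur only for $h\le0$. Collect the integers $m$, for all neurons and all points $\mathbf x_\nu$, in a vector $\mathbf m\in\mathbb Z^{JN}$.

By induction over the neurons, there is a finite list of rational maps $R$ with coefficients in $\mathbb Q$, independent of $\boldsymbol\theta$, with the following property. For every $\boldsymbol\theta$, some $R$ in the list has nonzero denominators at $(\boldsymbol\theta,\mathbf m)$ and satisfies
$$
(D_1\phi,\dots,D_J\phi)=R(\boldsymbol\theta,\mathbf m). \tag{8}
$$

**Step 2: Conjugate the network.**

Choose $\omega_1,\dots,\omega_n\in V$ linearly independent over $\mathbb Q$. We claim that there are field automorphisms $\gamma_1,\dots,\gamma_n$ of $\mathbb C$ for which the matrix $\big(\gamma_i(\omega_l)\big)_{i,l}$ is invertible.

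This follows from Artin's classical argument. If the claim fails, there is a nonzero $\mathbf c\in\mathbb C^n$ with $\sum_lc_l\gamma(\omega_l)=0$ for every automorphism $\gamma$. Take such a $\mathbf c$ with minimal support and with one entry equal to $1$. For any automorphism $\gamma'$, the vector $\gamma'(\mathbf c)-\mathbf c$ satisfies the same equations and has smaller support, so it is zero. Only rational numbers are fixed by all automorphisms of $\mathbb C$, and hence $\mathbf c\in\mathbb Q^n$. Taking $\gamma$ to be the identity contradicts the independence of the $\omega_l$.

Now let
$$
O'=\Big\{\mathbf r=(\mathbf r_1,\dots,\mathbf r_n)\in(\mathbb R^{Jp})^n:\ \sum_l\omega_l\mathbf r_l\in O\Big\}.
$$
This set is open and nonempty. Let $\mathbf r\in O'$ be rational. By the hypothesis and (8), we have $\sum_l\omega_l\mathbf r_l=R(\boldsymbol\theta,\mathbf m)$ for some $R$, $\boldsymbol\theta$, and $\mathbf m$. Each $\gamma_i$ fixes $\mathbf r$, $\mathbf m$, and the coefficients of $R$, and it keeps the denominators nonzero. Thus
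$$
\sum_l\gamma_i(\omega_l)\,\mathbf r_l=R\big(\gamma_i(\boldsymbol\theta),\mathbf m\big),\qquad i=1,\dots,n .
$$
The same vector $\mathbf m$ occurs in all $n$ equations. Solving them for $\mathbf r$ gives
$$
\mathbf r=\widehat R\big(\gamma_1(\boldsymbol\theta),\dots,\gamma_n(\boldsymbol\theta),\mathbf m\big),
$$
where $\widehat R$ is a rational map over $\mathbb C$ determined by $R$. It has $nW+JN$ variables and $nJp$ components.

**Step 3: Count dimensions.**

The map $\widehat R$ has more components than variables, so its components are algebraically dependent over $\mathbb C$. Hence a nonzero polynomial vanishes on its image. The product of these polynomials over the finite list is nonzero, and it vanishes at every rational point of $O'$. By continuity it vanishes on the open set $O'$, which is impossible. Therefore $N\ge np$. ∎

**Remark.** The quadratic lower bounds are not special to the EUAF. Replace $\sigma$ by any activation with finite one-sided derivatives at every point. By (7), the directional derivatives at $\mathbf x_\nu$ are polynomials, from a finite list, in $\boldsymbol\theta$ and the $2N$ one-sided derivatives at that point. The measurements in Section 3.2 involve only directional derivatives. Step 3, applied with $n=1$ and $W+2JN$ variables, then gives $N\ge\frac12\max\{d^2,k^2/4\}$ for $k\ge d\ge2$.

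## 7. Conclusion

This paper has studied the functions that fixed-size EUAF networks generate exactly. One architecture with $\mathcal O(d^2)$ neurons contains every rational ReLU network in general position, and this order is optimal. For multiplicity $k\ge d\ge2$ and a coefficient field of degree $n$, the optimal number of neurons is of order $nk^2$. In general, a family has fixed size exactly when its members have bounded local size and each uses a bounded number of rationally independent constants.

We have not tried to optimize the constant factors. The depth in Theorem 1 grows linearly with $d$, and we do not know whether $\mathcal O(d^2)$ neurons suffice at a depth independent of $d$.
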